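\documentclass[journal,comsoc]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bk}{\mathbf{k}}

\title{An Elementary Regret Analysis for Spectrum Access using Multi-User Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the $O(\log T)$ regret bound of Bande, Magesh and Veeravalli for multi-user bandits with non-zero rewards under collisions. The original argument combines Hoeffding's inequality, an accuracy guarantee for every estimated mean, and the stability of the optimal configuration under estimation errors. For a unique optimal configuration, which that argument requires, all three are replaced by one application of $e^x\le 1+x+x^2$, and the additive constant improves. When the optimum is not unique, it is shown that maximizing the estimated reward can cause linear regret. A tie-breaking rule is then specified under which a variant of the same computation gives the original bound, with its exact constants, on every instance.
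\end{abstract}

\section{Introduction}
In uncoordinated spectrum access, $K$ users must learn to share $M$ channels without exchanging observations. Bande, Magesh and Veeravalli \cite{BMV} studied a bandit model of this problem in which up to $N$ users can obtain non-zero rewards on one channel. Their main result \cite[Theorem 1]{BMV} is that a policy alternating between estimation and allocation has expected regret
\begin{equation}\label{eq:target}
\E[R(T)]\le \frac{K^2MN}{2\Delta^2}\log T+\frac{2K^2MN}{e-2}
\end{equation}
over $T$ time slots, where $\Delta$ is a normalized optimality gap.

Policies with doubling exploitation phases were analyzed earlier in \cite{NKJ}, and load-dependent rewards were treated in \cite{TL}. The proof in \cite{BMV} follows a standard route. Hoeffding's inequality shows that all $KMN$ estimated means are accurate, and a stability property shows that accurate estimates preserve the optimal configuration. The stability property is asserted in \cite{BMV} and proved, for a unique optimum, in \cite[Lemma 2]{TL}. The later analysis of heterogeneous users in \cite[Lemmas 1 and 2]{MV} uses the same two steps.

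We bound the probability of a wrong decision directly, without showing that any estimate is accurate. A user receives one reward per slot, so its comparison of two configurations is a sum of independent terms over all $M$ channels. The error exponent therefore grows with $M$. This leaves enough room to use $e^x\le1+x+x^2$ in place of Hoeffding's inequality and to count the configurations crudely. The devices themselves are classical. Direct comparison of two estimates is the textbook treatment of explore-then-commit \cite[Ch.~6]{LS}, independence across the components of an action is exploited in \cite{CTPL}, and exponential moments go back to Bernstein and Chernoff. The final summation over epochs is that of \cite{BMV}.

Section~\ref{sec:analysis} contains the whole proof for a unique optimum. The model of \cite{BMV} also permits several optima, and leaves the rule for choosing among them to the designer. The stability property fails in that case. Section~\ref{sec:ties} supplies a rule for which \eqref{eq:target} holds on every instance. Neither section relies on a cited result.

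\section{System Model and Notation}\label{sec:model}
We work in the model of \cite{BMV}. The users are synchronized, carry the IDs $1,\dots,K$, and know $K$, $M$ and $N$, where $K\le MN$. The \emph{load} of a channel is the number of users on it. Given the past, a user on channel $m$ with load $n$ draws a reward in $[0,1]$ from a distribution that depends only on $(m,n)$. Its mean is $\mu(m,n)$, and $\mu(m,n)=0$ for $n\notin[N]=\{1,\dots,N\}$.

A \emph{configuration} is a vector $\bk=(k(1),\dots,k(M))$ of non-negative integers with sum $K$. Its system reward is
\[
J(\bk)=\sum_{m=1}^M k(m)\,\mu(m,k(m)).
\]
Let $J_1>J_2$ be the two largest distinct values of $J$; their existence forces $M\ge2$. The users know $\Delta$, which may be $(J_1-J_2)/(2MN)$ or any positive lower bound on it. Since $J_1\le K\le MN$, we have $\Delta\le\frac12$.

The regret $R(T)$ is $TJ_1$ minus the total reward collected in the first $T$ slots. One slot contributes at most $K$ to it. Logarithms are to base $2$, as the count of epochs in \cite{BMV} requires.

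\section{Policy for the Decentralized Users}\label{sec:policy}
Algorithm~\ref{alg:main} restates the policy of \cite{BMV}. As in that paper, $T_0=1/(2\Delta^2)$ is treated as an integer. If it is rounded up, the proofs are unchanged and $\lceil T_0\rceil$ appears in the coefficient of $\log T$.

\begin{algorithm}[h]
\caption{Policy of \cite{BMV}}\label{alg:main}
\begin{algorithmic}
\For{epoch $\ell=1,2,\dots$}
\State \textbf{Estimation:} For each $n\le\min(N,K)$, cover the users by $\lceil K/n\rceil$ groups of size $n$, fixed by their IDs. Each group has each channel to itself for $T_0$ slots.
\State \textbf{Selection:} Each user selects a configuration that maximizes its own estimate $\hat J$.
\State \textbf{Allocation:} For $2^\ell$ slots, each user takes its seat in the configuration it selected.
\EndFor
\end{algorithmic}
\end{algorithm}

An estimation phase lasts between $2$ and $KMNT_0$ slots. A user forms $\hat J$ from $J$ by replacing each $\mu(m,n)$, $n\in[N]$, with the average of the rewards it has seen for $(m,n)$ in all estimation phases so far. In epoch $\ell$, each average contains a fixed number, at least $\ell T_0$, of rewards. The schedule is deterministic, so the estimation rewards of any one user are independent, and $\E[\hat J(\bk)]=J(\bk)$.

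The $K$ seats of a configuration are listed channel by channel, assigned in order of IDs, and rotated periodically for fairness. Hence an allocation phase has zero expected regret whenever all users select the same optimal configuration.

\section{Analysis}\label{sec:analysis}
In this section the optimal configuration $\bk^*$ is unique. We first bound the probability that a user misses it.

\begin{lem}\label{lem:select}
In epoch $\ell$, a given user fails to select $\bk^*$ with probability at most $(N+1)e^{-\ell}$.
\end{lem}
\begin{IEEEproof}
The user can fail only if, for some $\bk\ne\bk^*$,
\begin{equation}\label{eq:D}
D(\bk)=\frac{\ell}{N\Delta}\bigl(\hat J(\bk)-\hat J(\bk^*)\bigr)
\end{equation}
is non-negative. Write $D(\bk)=\sum_i c_ir_i$ in terms of the user's independent rewards $r_i$. It combines at most $2M$ averages, each with a weight of magnitude at most $\ell/\Delta$. Thus
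\begin{equation}\label{eq:c}
|c_i|\le\frac{\ell/\Delta}{\ell T_0}=2\Delta\le1,\quad
\sum_i c_i^2\le 2\Delta\cdot\frac{2M\ell}{\Delta}=4M\ell .
\end{equation}
We have $\E[D(\bk)]\le-2M\ell$ by the definition of $\Delta$, and $\operatorname{Var}(r_i)\le\frac14$. Applying $e^x\le1+x+x^2$, valid for $|x|\le1$, to $x=c_i(r_i-\E[r_i])$ gives
\[
\PP(D(\bk)\ge0)\le\E[e^{D(\bk)}]
\le e^{-2M\ell}\prod_i\Bigl(1+\frac{c_i^2}{4}\Bigr)\le e^{-M\ell}.
\]
A load above $N$ contributes the same as load $0$, so there are at most $(N+1)^M$ distinct variables $D(\bk)$. The failure probability is therefore at most
\[
\min\bigl\{1,\bigl((N+1)e^{-\ell}\bigr)^M\bigr\}\le(N+1)e^{-\ell}.
\]
\end{IEEEproof}

Summing over the epochs gives the regret bound.

\begin{thm}\label{thm:unique}
If the optimal configuration is unique, then for every $T\ge1$ Algorithm~\ref{alg:main} satisfies
\[
\E[R(T)]\le\frac{K^2MN}{2\Delta^2}\log T+\frac{2K^2(N+1)}{e-2}.
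\]
Since $N+1\le MN$, this implies \eqref{eq:target}.
\end{thm}
\begin{IEEEproof}
The constant term covers $T=1$, so let $T\ge2$. An epoch $L\ge2$ is preceded by at least $2+\sum_{\ell=1}^{L-1}2^\ell=2^L$ slots, so at most $\log T$ epochs have begun by time $T$. Let $p_\ell$ be the probability that some user fails to select $\bk^*$ in epoch $\ell$. Charging $K$ for each estimation slot, and for each allocation slot of an epoch with a failure, we obtain
\begin{equation}\label{eq:sum}
\E[R(T)]\le K^2MNT_0\log T+K\sum_{\ell\ge1}2^\ell p_\ell .
\end{equation}
By Lemma~\ref{lem:select}, $p_\ell\le K(N+1)e^{-\ell}$. The claim follows from $\sum_{\ell\ge1}(2/e)^\ell=2/(e-2)$.
\end{IEEEproof}

Comparing configurations is what allows so crude an inequality to suffice. Applied to a deviation of $\Delta$ in a single mean, the same computation gives only $e^{-\ell/2}$, which would make the series in \eqref{eq:sum} diverge.

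\section{Case of Multiple Optima}\label{sec:ties}
With several optima, the users must also agree on which one to play. It is suggested in \cite{BMV} that they follow a common order of preference. Applying such an order only to exact ties of $\hat J$ is not enough, as the following version of an example in \cite[Sec.~2.1]{BB} shows.

Take $K=2$, $M=3$ and $N=1$, with independent rewards that are uniform on $[0,1]$ at load $1$. Then $J_1=1$, and no slot has negative expected regret. Almost surely each user's $\hat J$ has a unique maximizer, and the two users select independent, uniformly distributed pairs of channels. In any allocation slot, with probability $\frac19$ the user in the first seat has selected $\{2,3\}$ and the other has selected $\{1,2\}$. Both then play channel $2$ and earn nothing. Hence $\E[R(T)]\ge T/9-O(\log T)$.

We therefore apply the order to near-ties, using a threshold of the kind discussed in \cite[Sec.~2.1]{BB}. Fix a common order on the configurations. Each user selects the first $\bk$ with
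\begin{equation}\label{eq:rule}
\hat J(\bk)\ge\max_{\bk'}\hat J(\bk')-MN\Delta .
\end{equation}
Nothing else in the policy changes, including $T_0$.

\begin{thm}\label{thm:ties}
With the selection rule \eqref{eq:rule}, Algorithm~\ref{alg:main} satisfies \eqref{eq:target} for every $T\ge1$ and any number of optimal configurations.
\end{thm}
\begin{IEEEproof}
Let $\bk^*$ be the first optimal configuration in the order. The derivations of \eqref{eq:c} and \eqref{eq:sum} did not use uniqueness, so it suffices to show that $p_\ell\le KMNe^{-\ell}$.

Fix a user, define $D$ by \eqref{eq:D}, and put $Z(\bk)=D(\bk)-\E[D(\bk)]$. If the user selects a suboptimal $\bk$, then $D(\bk)\ge-M\ell$ and $\E[D(\bk)]\le-2M\ell$. If it selects an optimum other than $\bk^*$, then $\bk^*$ violates \eqref{eq:rule}, so some $\bk$ has $D(\bk)>M\ell$, while $\E[D(\bk)]\le0$. In both cases $Z(\bk)\ge M\ell$ for some $\bk$.

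For a random variable $r\in[0,1]$, let $\psi(c)=\ln\E[e^{c(r-\E[r])}]$. Then $\psi(0)=\psi'(0)=0$. Also $\psi''(c)\le\frac14$, because it is the variance of $r$ under the distribution reweighted by $e^{cr}$. Hence $\psi(c)\le c^2/8$, which is Hoeffding's lemma \cite{H}. With \eqref{eq:c}, this gives
\[
\PP(Z(\bk)\ge M\ell)\le e^{-M\ell}\prod_i e^{c_i^2/8}\le e^{-M\ell/2}.
\]

At most $MNK^{M-2}$ configurations have some load in $[N]$. Indeed, there are $MN$ choices of that channel and its load, the other loads lie in $\{0,\dots,K-1\}$, and the last is fixed by the total. This count includes $\bk^*$, since $J_1>0$. We may drop $\bk^*$ because $Z(\bk^*)=0$. The uncounted configurations all have $\hat J=J=0$, so they add only one variable $Z(\bk)$. Summing over the users and using $K^2\le KMN$,
\[
p_\ell\le KMN\,K^{M-2}e^{-M\ell/2}\le\bigl(KMNe^{-\ell}\bigr)^{M/2}.
\]
Since $p_\ell\le1$ and $M\ge2$, we get $p_\ell\le p_\ell^{2/M}\le KMNe^{-\ell}$.
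\end{IEEEproof}

\section{Conclusion}
We derived the regret bound of \cite{BMV} from one exponential moment of the comparison that each user makes. No accuracy guarantee for individual means and no stability argument was needed. For a unique optimum, an elementary inequality sufficed, and the factor $MN$ in the additive term fell to $N+1$. For several optima, a threshold in the selection step gave the original constants. The analysis of a changing user population in \cite{BMV} uses the fixed-population policy only through its regret bound, so either theorem can be substituted there.

\end{document}
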